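# THE LEAST-NORM SOLUTION OF A LINEAR PROGRAM BY INDUCTION FROM THE NORMAL EQUATIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A short, self-contained proof is given of Mangasarian's theorem that a pair of dual linear programs is solvable exactly when a certain piecewise quadratic function attains its unconstrained minimum, and that every minimizer then yields the optimal variables and slacks of least 2-norm. The existence part rests on a one-paragraph induction that starts from the normal equations of linear least squares. The proof uses no duality theorem, multiplier theorem, theorem of the alternative or compactness argument.

AMS (MOS) Subject Classifications: 90C05, 90C20, 90C25

Key Words: Linear programming, Least-norm solution, Unconstrained minimization, Least squares

## SIGNIFICANCE AND EXPLANATION

When a linear program and its dual have solutions, the smallest one can be read off from a lowest point of a smooth function. The hard part is to show that a lowest point exists, and this is usually left to duality theory. Here it follows from a simple observation. To fit one more inequality in the least-squares sense, either treat it as an equation or ignore it. One of the two choices always works.

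## 1. Introduction

Mangasarian [11, Theorem 1] reduced the search for the least-norm solution of a pair of dual linear programs to a single unconstrained minimization. Our purpose is to prove his theorem, in full, from elementary linear algebra.

Let $A$ be a real $m\times n$ matrix, $b\in R^m$ and $c\in R^n$. The two programs are

$$\text{maximize } c^Tx\quad\text{subject to}\quad y=b-Ax,\quad (x,y)\ge 0, \tag{1}$$

$$\text{minimize } b^Tu\quad\text{subject to}\quad v=A^Tu-c,\quad (u,v)\ge 0. \tag{2}$$

Denote by $S$ the set of all $(z,w)\in R^{2k}$ satisfying

$$w=Mz+q\ge0,\quad z\ge0,\quad z^Tw=q^Tz=0, \tag{3}$$

where

$$k=n+m,\quad M=\begin{pmatrix}0&A^T\\-A&0\end{pmatrix},\quad q=\begin{pmatrix}-c\\ b\end{pmatrix},\quad z=\begin{pmatrix}x\\u\end{pmatrix},\quad w=\begin{pmatrix}v\\y\end{pmatrix}. \tag{4}$$

Write $\|\cdot\|$ for the 2-norm and $t_+$ for the componentwise maximum of $t$ and $0$. The theorem relates the problem

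$$\underset{(r,\alpha)\in R^{k+1}}{\text{minimize}}\ f(r,\alpha), \tag{5}$$

$$f(r,\alpha):=q^Tr+\tfrac12\|(M^Tr-\alpha q)_+\|^2+\tfrac12\|(-r)_+\|^2, \tag{6}$$

to the least-norm problem

$$\underset{(z,w)\in S}{\text{minimize}}\ \tfrac12\|(z,w)\|^2. \tag{7}$$

The conditions $z\ge0$, $w=Mz+q\ge0$ express the feasibility of both (1) and (2). Since $z^TMz=0$, they imply

$$b^Tu-c^Tx=q^Tz=z^Tw\ge0. \tag{8}$$

Hence every point of $S$ solves both programs. The converse will be proved, not assumed.

The proof in [11] uses linear programming duality, Dorn's duality and converse duality theorems [6], and a lemma that eliminates nonnegative variables. One can instead apply the Karush–Kuhn–Tucker conditions to (7). That argument is brief only once four results are granted: Farkas' lemma (see [2,5,9] for short proofs), linear programming duality, the existence of a nearest point of $S$, and the multiplier theorem for linear constraints. A single application of Lemma 1 below replaces all four. A related reformulation is studied in [10]. A version of the solution formula for general closed convex cones appears in [14], conditional on attainment of the minimum.

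Several ingredients are known. The case of Lemma 1 that we apply says that every system of linear inequalities has a least-squares solution [8,3]. Our induction for it follows the pattern of Murty's least-index method [13]. Appending one residual and then rescaling is a device of least-distance programming [12, Chapter 23], and it was developed for least-norm solutions by Golikov and Evtushenko [7], whose work is the closest to ours. The use of skew symmetry to exclude a zero scale factor goes back to Dantzig's symmetric game [4]; see also [1]. Our contribution is the short proof of Lemma 1 and the resulting direct proof of the theorem.

## 2. The least-norm solution from a least-squares problem

We first add positive parts to the normal equations, one term at a time.

**Lemma 1.** Let $\rho_i(\xi)=a_i^T\xi+\beta_i$, $i=1,\dots,N$, be affine functions on $R^\ell$, and let $0\le j\le N$. Then there is a $\xi\in R^\ell$ such that

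$$\sum_{i\le j}\rho_i(\xi)_+\,a_i+\sum_{i>j}\rho_i(\xi)\,a_i=0. \tag{9}$$

**Proof.** We use induction on $j$, for all $N$ and all data at once. For $j=0$, (9) is the system of normal equations $B^T(B\xi+\beta)=0$, where $B$ has rows $a_i^T$. It is solved by taking $B\xi$ to be the orthogonal projection of $-\beta$ on the range of $B$.

For $j\ge1$, let $G(\xi)$ be the left side of (9) without its $j$th term. The induction hypothesis, applied once with that term made linear and once with it deleted, gives $\xi$ and $\eta$ such that

$$G(\xi)+\rho_j(\xi)a_j=0,\qquad G(\eta)=0.$$

If $\rho_j(\xi)\ge0$, then $\xi$ solves (9). Suppose $\rho_j(\xi)<0$. We have $(\xi-\eta)^Ta_i=\rho_i(\xi)-\rho_i(\eta)$, and both $t$ and $t_+$ are nondecreasing in $t$. So each term of $G$ contributes a nonnegative amount to the inner product in

$$0\le(\xi-\eta)^T\big(G(\xi)-G(\eta)\big)=-\rho_j(\xi)\big(\rho_j(\xi)-\rho_j(\eta)\big). \tag{10}$$

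Thus $\rho_j(\eta)\le\rho_j(\xi)<0$, and $\eta$ solves (9). □

We can now prove the principal result.

**Theorem 1** (Mangasarian). Programs (1) and (2) both have solutions if and only if (5) has a solution. If $(\bar r,\bar\alpha)$ is any solution of (5), then

$$\bar z:=(M^T\bar r-\bar\alpha q)_+,\qquad \bar w:=(-\bar r)_+ \tag{11}$$

satisfy (3), solve (1) and (2), and form the unique solution of (7). Moreover

$$\min_{(r,\alpha)\in R^{k+1}} f(r,\alpha)=-\min_{(z,w)\in S}\tfrac12\|(z,w)\|^2. \tag{12}$$

**Proof.** Put $\xi=(r,\alpha)$, $p=(z,w)$ and

$$H=\begin{pmatrix}M^T&-q\\-I&0\end{pmatrix},\qquad d=\begin{pmatrix}-q\\0\end{pmatrix}.$$

Then $H^Tp=(Mz-w,\,-q^Tz)$, so by (8) we have $S=\{p\ge0\mid H^Tp=d\}$. Also

$$f(\xi)=\tfrac12\|(H\xi)_+\|^2-d^T\xi,\qquad \nabla f(\xi)=H^T(H\xi)_+-d. \tag{13}$$

(i) *A zero of the gradient solves all the problems.* Let $\nabla f(\bar\xi)=0$ and let $\bar p=(H\bar\xi)_+$, which is the point (11). By (13), $\bar p\in S$, so $\bar p$ solves (1) and (2). Further, $d^T\bar\xi=\bar p^TH\bar\xi=\|\bar p\|^2$, so

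$$f(\bar\xi)=-\tfrac12\|\bar p\|^2. \tag{14}$$

For every $p\in S$ and every $\xi$ we have $d^T\xi=p^TH\xi\le p^T(H\xi)_+$, and hence

$$f(\xi)+\tfrac12\|p\|^2\ge\tfrac12\|(H\xi)_+-p\|^2. \tag{15}$$

Taking $p=\bar p$ in (15) shows that $\bar\xi$ solves (5). Taking $\xi=\bar\xi$ gives $\|p\|^2-\|\bar p\|^2\ge\|\bar p-p\|^2$, so $\bar p$ is the unique solution of (7), and (14) becomes (12). The gradient vanishes at every solution of (5), so it remains only to find a zero of $\nabla f$ when (1) and (2) are solvable.

(ii) *The gradient has a zero.* We need only feasibility: let $z\ge0$ and $Mz+q\ge0$. Apply Lemma 1, with $j=N=2k+1$, to the $2k$ components of $H\xi$ and the function $1-d^T\xi$. This gives $\xi=(r,\alpha)$ with

$$H^T(H\xi)_+=\tau d,\qquad\tau:=(1-d^T\xi)_+. \tag{16}$$

If $\tau>0$, then $\nabla f(\xi/\tau)=0$, as required. If $\tau=0$, then $d^T\xi\ge1$, and multiplying (16) by $\xi^T$ gives $\|(H\xi)_+\|^2=0$. That is,

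$$q^Tr<0,\qquad r\ge0,\qquad M^Tr\le\alpha q. \tag{17}$$

Now $0=r^TM^Tr\le\alpha\,q^Tr$ forces $\alpha\le0$. Since $q^Tz\ge0$ by (8), we obtain the contradiction

$$0\le r^T(Mz+q)\le\alpha\,q^Tz+q^Tr<0.\qquad\square$$

The proof is complete at this point. Linear programming duality, which [11] takes as given, comes out as a consequence. It shows that (11) has least norm among all optimal pairs, and that Theorem 1 may be read with "either (1) or (2)" in place of "both".

**Corollary 1.** If (1) and (2) are both feasible, or if either has a solution, then (5) has a solution and $S$ is exactly the set of optimal pairs of (1) and (2).

**Proof.** The feasible case of existence is part (ii) above. Next let $x$ solve (1). It suffices again to exclude (17), which implies $\alpha\le0$. Rescale $(r,\alpha)$ so that $\alpha>-1$, and write $r=(s,t)\in R^n\times R^m$. Then (17) gives $s,t\ge0$, $As\le\alpha b$, $A^Tt\ge\alpha c$ and

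$$c^Ts>b^Tt\ge x^TA^Tt\ge\alpha\,c^Tx.$$

So $(x+s)/(1+\alpha)$ is feasible for (1) and better than $x$, a contradiction. If (2) has a solution, apply this case to the data $(-A^T,-c,-b)$ in place of $(A,b,c)$. It shows that (1) has a solution too.

In each case $S$ is nonempty, so the two optimal values agree. Every optimal pair therefore has $q^Tz=0$ and lies in $S$. □

## 3. Algebraic and computational consequences

Calculus entered only through the fact that the gradient vanishes at a minimizer. This step can also be done algebraically.

**Corollary 2.** Lemma 1, Theorem 1 and Corollary 1 hold over every ordered field, with $\|t\|^2$ read as $t^Tt$.

**Proof.** Orthogonal projections exist by the Gram–Schmidt process without normalization. Define $g=\nabla f(\xi)$ by the formula in (13). The scalar inequality $((s+t)_+)^2\le(s_+)^2+2s_+t+t^2$ gives

$$f(\xi-\lambda g)\le f(\xi)-\lambda\|g\|^2+\tfrac12\lambda^2\|Hg\|^2.$$

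If $g\ne0$, the choice $\lambda=\|g\|^2/(1+\|Hg\|^2)$ makes the right side smaller than $f(\xi)$. Hence $g=0$ at a minimizer. All other steps use only field operations and order. □

The proof is also constructive. The recursion in Lemma 1 solves (16) by means of at most $2^{2k+1}$ linear least-squares problems. If $\tau>0$, then $\xi/\tau$ solves (5). If $\tau=0$, then (17) certifies that at least one of (1) and (2) is infeasible. The bound is exponential, and we do not propose the recursion as a practical method.

## REFERENCES

1. I. Adler and B. von Stengel: "Simplified equivalence of linear programming and zero-sum games", arXiv:2612.00930, 2026.
2. D. Bartl: "A very short algebraic proof of the Farkas lemma", Mathematical Methods of Operations Research 75, 2012, 101-104.
3. L. Contesse, J.-B. Hiriart-Urruty and J.-P. Penot: "Least squares solutions of linear inequality systems: a pedestrian approach", RAIRO Operations Research 51, 2017, 567-575.
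4. G. B. Dantzig: "A proof of the equivalence of the programming problem and the game problem", in "Activity Analysis of Production and Allocation", T. C. Koopmans (editor), Wiley, New York, 1951, 330-335.
5. A. Dax: "An elementary proof of Farkas' lemma", SIAM Review 39, 1997, 503-507.
6. W. S. Dorn: "Duality in quadratic programming", Quarterly of Applied Mathematics 18, 1960, 155-162.
7. A. I. Golikov and Yu. G. Evtushenko: "Theorems on alternatives and their applications to numerical methods", Computational Mathematics and Mathematical Physics 43, 2003, 338-358.
8. S.-P. Han: "Least-squares solution of linear inequalities", Mathematics Research Center Technical Summary Report 2141, University of Wisconsin-Madison, 1980.
9. W. Kager: "A short simple proof of closedness of convex cones and Farkas' lemma", arXiv:2208.11678, 2022.
10. C. Kanzow, H. Qi and L. Qi: "On the minimum norm solution of linear programs", Journal of Optimization Theory and Applications 116, 2003, 333-345.
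11. O. L. Mangasarian: "Least-norm linear programming solution as an unconstrained minimization problem", Mathematics Research Center Technical Summary Report 2147, University of Wisconsin-Madison, December 1980.
12. C. L. Lawson and R. J. Hanson: "Solving least squares problems", Prentice-Hall, Englewood Cliffs, New Jersey, 1974.
13. K. G. Murty: "Note on a Bard-type scheme for solving the complementarity problem", Opsearch 11, 1974, 123-130.
14. C. Pouchol, E. Trélat and C. Zhang: "Generalisation of Farkas' lemma beyond closedness: a constructive approach via Fenchel-Rockafellar duality", arXiv:2603.11859, 2026.
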